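\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\cut}{\mathrm{Cut}}

\title{Envy-Free Cake Cutting is Almost a Piece of Cake,\\ Given Randomness and Tame Tastes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that divides a whole cake among $n$ players with no envy at all, using $n\log^{O(1)}(nm)$ cuts and $n^2\log^{O(1)}(nm)$ evaluations in expectation, whenever the cake consists of $m$ intervals on each of which the ratio of any two players' value functions is monotone. The algorithm is not told $m$, the intervals, or the form of the value functions. For quasipolynomial $m$ both bounds are optimal up to polylogarithmic factors. The best previously reported bound, which needs no assumption on the value functions, was $\widetilde O(n^5)$ queries.
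\end{abstract}

\section{Introduction}

\subsection{Problem Statement}\label{sec:problem}

We study how many cuts it takes to divide a cake without envy in the Robertson-Webb model~\cite{RW}. The cake is the interval $(0,1)$, and a \emph{piece} is a finite union of intervals. Each of $n\ge2$ players has a private nonnegative value function $\mu_p$ with integral $1$, and values a piece $Y$ at $V_p(Y)=\int_Y\mu_p$. A partition $X_1,\dots,X_n$ into pieces has \emph{envy at most $\epsilon$} if $V_p(X_q)\le V_p(X_p)+\epsilon$ for all $p$ and $q$. It is \emph{envy-free} if this holds with $\epsilon=0$. The goal is an envy-free partition of the whole cake.

There are two kinds of queries. A \emph{cut} $\cut_p(\alpha)$ returns a point $y$ with $V_p(0,y)=\alpha$, and if there are several such points then any of them may be returned. An \emph{evaluation} $E_p(y)$ returns $V_p(0,y)$ for a point $y$ produced by an earlier cut. We count every cut query, whether or not it ends up as a boundary in the output. As usual, computation between queries is free.

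Our algorithms have every player evaluate every cut point. So they make at most $n$ evaluations per cut, and they know everyone's value for every piece cut so far. It follows that one cut suffices to split a piece into a left and a right part whose values to a given player are prescribed.

\subsection{Essential Background}

Steinhaus~\cite{Steinhaus} asked in 1948 how many cuts fair division requires. For proportional fairness, where each player must get value $1/n$, Even and Paz~\cite{EP} used $O(n\log n)$ cuts deterministically and $O(n)$ cuts with randomization. Arndt, Im, Moseley and Pruhs~\cite{AIMP} recently gave a deterministic algorithm with $O(n)$ cuts and $O(n^2)$ evaluations. Their result shows how much can be learned by letting everyone evaluate a few well chosen cuts. We ask whether roughly the same budget pays for envy-freeness, which is a much stronger requirement.

An envy-free partition with $n-1$ cuts always exists~\cite{Str80}, but for $n\ge3$ no finite algorithm can always find one~\cite{Str08}. Allowing disconnected pieces, Brams and Taylor~\cite{BT} gave a finite algorithm, and Aziz and Mackenzie~\cite{AM} gave a bounded one. The bounds fell quickly in 2026. Ye and Bai~\cite{YB} reached $n^{O(1)}2^n$ queries. Mackenzie and Suzuki~\cite{MS} gave a randomized algorithm with $\widetilde O(n^{30})$ expected queries, and Farhadi and Hajiaghayi~\cite{FH} improved this to $\widetilde O(n^{12})$ queries, of which $\widetilde O(n^{11})$ are cuts. Aziz~\cite{Aziz} gave a deterministic algorithm with $O(n^6\log n)$ queries, and reports that a note of Mackenzie and Suzuki obtains $\widetilde O(n^5)$ expected queries. All of these results hold for arbitrary value functions. For piecewise linear value functions with $m$ breakpoints in total, Kurokawa, Lai and Procaccia~\cite{KLP} had earlier used $O(n^6m\log m)$ queries.

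In the other direction, Procaccia~\cite{Pro} showed that deterministic algorithms need $\Omega(n^2)$ queries. Farhadi and Hajiaghayi~\cite[Theorem 2.3]{FH} showed that a randomized algorithm that is correct on all instances with piecewise constant value functions makes $\Omega(n^2)$ expected queries, even when every $\mu_p$ is identically $1$.

\subsection{Our Results}

We nearly match these lower bounds, provided that the players' relative tastes do not change direction extremely often.

\begin{definition}\label{def:tame}
An open interval is \emph{monotone} if for every two players $p$ and $q$, the quantity $\mu_p(x)\mu_q(y)-\mu_p(y)\mu_q(x)$ is nonnegative for all $x<y$ in the interval, or is nonpositive for all $x<y$ in the interval. An instance is \emph{$m$-tame} if there are at most $m$ disjoint monotone intervals whose union every player values at least $1-\frac1{4n}$.
\end{definition}

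For positive value functions, an interval is monotone exactly when each ratio $\mu_q/\mu_p$ is weakly monotone on it. The direction may depend on the pair. Value functions may vanish or be unbounded, and players may be identical or differ by arbitrarily little.

For example, suppose that each $\mu_p$ consists of at most $t$ polynomial pieces of degree at most $d$. Splitting the cake at the breakpoints, and at the isolated zeros of the functions $\mu_p$ and $\mu_p\mu_q'-\mu_p'\mu_q$, shows that the instance is $O(n^3t(d+1))$-tame. More generally, an instance is $m$-tame for some finite $m$ whenever almost every point has a monotone neighborhood. This includes all piecewise analytic instances.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, which we call the Window algorithm, that on every $m$-tame instance outputs an envy-free partition of the whole cake with probability $1$, using $n\log^{O(1)}(nm)$ cuts and $n^2\log^{O(1)}(nm)$ evaluations in expectation. The algorithm is given only $n$.
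\end{theorem}

Every algorithm needs $n-1$ cuts. By~\cite{FH}, every algorithm that is correct on all tame instances needs $\Omega(n^2)$ expected queries already when $m=1$. So both bounds are optimal up to polylogarithmic factors whenever $\log m=\log^{O(1)}n$.

The main subroutine needs neither tameness nor randomness.

\begin{theorem}\label{thm:approx}
There is a deterministic algorithm, which we call the Small-Change algorithm, that for arbitrary value functions and any $\epsilon\in(0,\frac12]$ partitions a given piece with envy at most $\epsilon$, using $n\log^{O(1)}(n/\epsilon)$ cuts.
\end{theorem}

These results have two limitations. We do not obtain a near-linear bound for exact envy-freeness on arbitrary instances. Also, the theorems concern queries only, as the algorithms use exhaustive search between queries, and the exponents of the logarithms are large.

Section~\ref{sec:story} gives an overview. Sections~\ref{sec:change} and~\ref{sec:window} prove Theorems~\ref{thm:approx} and~\ref{thm:main}. Section~\ref{sec:related} discusses further work and the origins of our tools.

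\section{The Story Behind the Algorithms}\label{sec:story}

Suppose that we had money. Then a little envy could be removed exactly, by permuting the bundles and making small payments~\cite{HS,BDNSV}. The difficulty with paying in cake is that a payment that is right for its recipient may look too large to someone else.

A monotone interval removes this difficulty. The players can be sorted by how strongly they prefer its right end to its left end. If they get private regions in that order, then at suitable exchange rates each player is a highest bidder for \emph{every} part of their own region. One cut then makes an exact payment that nobody overvalues. We cannot certify that an interval is monotone, but in a tame instance a short random interval, which we call a window, is likely to be.

This leaves two problems. The first is that a window is worth only $1/\mathrm{poly}(nm)$, so the rest of the cake must be divided with even less envy than that. Making $n$ bundles nearly equal in everyone's eyes would take about $n^2$ cuts. Instead we cut a few \emph{coins} for each player, in geometrically shrinking denominations, and build precise bundles as a cashier makes change. A bundle made from one player's coins may end up suiting a different player, so some coins could be in too much demand. We show that for any prices on the coins, some player can be served cheaply relative to the price of their own coins. A fixed point argument then spreads the demand evenly.

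The second problem is that the unspent money is cake too, and must be given away without creating any envy. Here we use the fact that disagreement can be put to work. If two players disagree by $d$ inside a window, then cake from its two ends gives each of them an advantage over the other that is proportional to $d$. This covers the error of dividing a much smaller piece naively. We cannot afford such an advantage for every pair, but it turns out that $\log_2n$ splits of the sorted order suffice.

\section{The Small-Change Algorithm}\label{sec:change}

We define currencies in Subsection~\ref{sec:currency} and describe the algorithm in Subsection~\ref{sec:desc}. Subsection~\ref{sec:mint} shows how to cut a currency. The last two subsections prove correctness and count the cuts.

\subsection{Currencies}\label{sec:currency}

Let $\Lambda$ be the larger of $\lceil\log_2(n/\epsilon)\rceil$ and a sufficiently large integer constant. Set
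\[
T=2\Lambda,\qquad s=4\Lambda^2,\qquad M=15s^2,\qquad \rho=\Lambda^{-3},\qquad D=\Lambda^{16},\qquad \eta=6n\cdot9^{-\Lambda}.
\]
The \emph{weight} of a piece is $\omega(Y)=\sum_pV_p(Y)$, which is at most $n$.

\begin{definition}
A \emph{currency} for a piece $R$ consists of disjoint subpieces of $R$, namely $nM$ \emph{crusts} and, for each player $p$ and level $\ell\in\{1,\dots,T\}$, $M$ \emph{coins}, together with numbers $c_p^\ell\in(0,1]$ such that the following hold.
\begin{enumerate}[(C1)]
\item Each level $\ell$ coin of $p$ is worth at least $c_p^\ell$ to $p$, and at most $(1+\frac1{2\Lambda})c_q^\ell$ to every player $q$.
\item For every $p$ we have $c_p^{\ell+1}\ge c_p^\ell/4$ for $\ell<T$, and $c_p^T\le\eta/2$.
\item Each crust is worth at most $2c_q^1$ to every player $q$. The crusts have total weight at least $\omega(R)/3$.
\end{enumerate}
A \emph{bundle} is the union of one crust and at most $s$ coins.
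\end{definition}

The coins make bundles precise. The crusts ensure that handing out bundles uses up the cake.

\subsection{The Algorithm Description}\label{sec:desc}

\begin{algorithm}[H]
\caption{Small-Change}
\begin{algorithmic}[1]
\Require A piece $R$ and a tolerance $\epsilon$
\For{$3M(\Lambda+1)$ rounds}
\State Cut a currency for $R$
\State \label{line:search}Find disjoint bundles $Y_1,\dots,Y_n$ with envy at most $\eta$ and total weight at least $\frac{\omega(R)}{3M}$
\State Give each $Y_p$ to player $p$, and remove it from $R$
\EndFor
\State Give what is left of $R$ to player $1$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:search} is a finite search that needs no queries. A player with $V_p(R)=0$ envies nobody in the round, and sits it out. To keep the notation light we analyze a round in which all $n$ players take part. The argument with fewer players, and the same parameters, is identical.

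\subsection{Implementation Details}\label{sec:mint}

To cut a currency we keep a nearly envy-free stock of cake for each player, and repeatedly split the stocks into parts that everyone finds nearly equal. This is easy if the stocks consist of crumbs that are small for everyone. The next lemma arranges this with few cuts. A player who objects to a large crumb is allowed to profit from it, and nobody can profit very often.

\begin{lemma}\label{lem:refine}
Let $S_1,\dots,S_n$ be disjoint pieces with $a_p=V_p(S_p)>0$. Suppose that $V_q(S_p)\le Ca_q$ for all $p,q$, where $1+\rho\le C\le2$. With $O(n\Lambda D^3)$ cuts we can find numbers $U_p\ge a_p$ and disjoint pieces $S_p'\subseteq\bigcup_qS_q$, each divided into crumbs, such that for all $p$ and $q$
\begin{equation}\label{eq:refine}
V_p(S_p')\ge(1-\rho)U_p,\qquad V_q(S_p')\le CU_q,\qquad V_q(\text{any crumb})\le 2U_q/D.
\end{equation}
With the same number of cuts, any piece $R$ that all players value positively can be partitioned into pieces $S_p'$ that satisfy \eqref{eq:refine} with $C=1+\rho$ and some $U_p>0$.
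\end{lemma}

\begin{proof}
Each player $p$ has a kept piece $P_p$, initially the single crumb $S_p$, and a bag $B_p$, initially empty. At all times let $U_p=\max\{a_p,V_p(B_p)\}$. Whenever $B_p$ changes, $p$ cuts it afresh into $D$ slices of equal value to $p$, ignoring earlier cuts. We make the following moves as long as possible.
\begin{description}
\item[Trade:] If a slice of $B_p$ is worth more than $(1+\rho)U_q/D$ to some $q$, move it to $B_q$.
\item[Chip:] If a crumb of $P_p$ is worth more than $U_q/D$ to some $q$, possibly $p$, then $q$ cuts it into $D$ parts of equal value to $q$. The part that $p$ values least moves to $B_q$. The others become crumbs of $P_p$.
\end{description}

Let $\phi(x)=x$ for $x\le1$ and $\phi(x)=1+\ln x$ for $x\ge1$, and let $\Phi=\sum_p\phi(V_p(B_p)/a_p)$. Player $p$ values all of the cake involved at most $2na_p$, so $0\le\Phi\le n(1+\ln2n)$. The derivative of the term for $p$ with respect to $V_p(B_p)$ is $1/U_p$. Hence gaining value $xU_p$ raises this term by at least $\ln(1+x)$, and losing value $xU_p$ lowers it by at most $-\ln(1-x)$. So a chip raises $\Phi$ by at least $\ln(1+D^{-2})$. So does a trade, because $(1+\frac{1+\rho}D)(1-\frac1D)\ge1+D^{-2}$. Therefore there are $O(n\Lambda D^2)$ moves, each using at most $2D$ cuts.

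Next we bound the damage to $P_p$. Its crumbs and the parts chipped from it partition $S_p$ into $n\Lambda^{O(1)}$ parts. Their values to $p$, divided by $a_p$, form a probability distribution with entropy $O(\Lambda)$ bits. A chip that splits mass $x$ into $x_1,\dots,x_D$ raises the entropy by $\sum_ix_i\log_2(x/x_i)$. This is at least $(D-1)\min_ix_i$, since all $x_i$ but the largest are at most $x/2$. The chip removes mass $\min_ix_i$. So the total mass removed is $O(\Lambda/D)\le\rho$.

When no move is possible, let $S_p'=B_p$, with its slices as crumbs, if $V_p(B_p)\ge a_p$. Otherwise let $S_p'=P_p$. In the first case \eqref{eq:refine} holds because $V_p(B_p)=U_p$ and no trade is possible. In the second case it holds because $V_p(P_p)\ge(1-\rho)a_p=(1-\rho)U_p$, because $P_p\subseteq S_p$, and because no chip is possible.

For the last claim, run the same process with $a_p=V_p(R)/(2n)$, all kept pieces empty, and $B_1=R$. At the end the bags partition $R$, and each is worth at most $(1+\rho)U_q$ to $q$. Thus $U_q>a_q$ for every $q$, and so $S_q'=B_q$.
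\end{proof}

\begin{lemma}\label{lem:mint}
If all players value $R$ positively, then a currency for $R$ can be cut with $O(n\Lambda^{50})$ cuts.
\end{lemma}

\begin{proof}
Suppose that we have pieces $S_p'$ satisfying \eqref{eq:refine}. Assign each crumb of $S_p'$ independently to one of $3M$ parts, uniformly at random. The squares of $q$'s values for these crumbs sum to at most $4U_q^2/D$. By Hoeffding's inequality, $q$'s value for a given part differs from its mean by more than $\rho U_q/(3M)$ with probability at most
\[
2\exp\bigl(-\rho^2D/(18M^2)\bigr)=\exp(-\Omega(\Lambda^2))<1/(3Mn).
\]
So some assignment has no such deviation, and we can find one without queries. Put $c_p=(1-2\rho)U_p/(3M)$. Every part of $S_p'$ is then worth at least $c_p$ to $p$, and at most $\frac{C+\rho}{1-2\rho}c_q\le(1+4\rho)Cc_q$ to every $q$.

For level $1$, apply this to the partition of $R$ from Lemma~\ref{lem:refine}. At every level $\ell$, let $c_p^\ell=c_p$ and sort the $3M$ parts of $S_p'$ by weight. The middle $M$ parts are the coins of $p$. At level $1$ the heaviest $M$ parts are crusts, and at later levels they are not used. The union of the lightest $M$ parts is the piece $S_p$ for the next level. It has $a_p\ge Mc_p^\ell$, so Lemma~\ref{lem:refine} applies again with $(1+4\rho)C$ in place of $C$.

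The factor $C$ never exceeds $(1+4\rho)^{T+1}\le1+\frac1{2\Lambda}$. This gives (C1), and also (C3), since the level $1$ parts partition $R$. From $U_p\ge a_p$ we get $c_p^{\ell+1}\ge(1-2\rho)c_p^\ell/3\ge c_p^\ell/4$. The total weight drops by a factor of at least $3$ from each level to the next, so $c_p^T\le n3^{1-T}=\eta/2$. This gives (C2). The number of cuts is $O(Tn\Lambda D^3)=O(n\Lambda^{50})$.
\end{proof}

\subsection{Correctness Analysis}

We must show that the search in line~\ref{line:search} succeeds. We first build one bundle, then a balanced distribution over bundles, and finally $n$ disjoint bundles.

Given thresholds $u=(u_1,\dots,u_n)$, say that player $z$ \emph{wins} a bundle $Y$ if
\[
V_q(Y)\le u_q\ \text{ for all }q,\qquad\text{and}\qquad V_z(Y)\ge u_z-\eta .
\]
If all players receive bundles that they win under the same $u$, then the envy is at most $\eta$. A \emph{price vector} $y$ gives the coins nonnegative prices that sum to $1$. Let $y(Y)$ be the total price of the coins in $Y$. Let $w_p$ be $1/n$ plus the total price of the coins of $p$, so that $\sum_pw_p=2$.

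\begin{lemma}\label{lem:fill}
Suppose that $u_q\ge2c_q^1$ for all $q$, with equality for some $q$. For every price vector $y$ and every crust, there is a bundle $Y$ containing that crust, and a player $z$ who wins it, such that $y(Y)\le\frac{2s}Mw_z$.
\end{lemma}

\begin{proof}
Define the \emph{class} of $q$ to be $h_q=\lfloor\log_2(nw_q)\rfloor$, which lies between $0$ and $\Lambda$. Let $N_q=2\Lambda-h_q$, so that $N_q\ge8$. Start with $Y$ equal to the crust. The \emph{gap} of $q$ is $u_q-V_q(Y)$, which is nonnegative by (C3). Call $q$ \emph{alive} at the start of level $\ell\in\{1,\dots,T+1\}$ if the gap of $q$ is at most
\[
\eta+N_q\sum_{i=\ell}^Tc_q^i .
\]
A player with $u_q=2c_q^1$ is alive at level $1$. At each level $\ell\le T$, pick an alive player $p$ of least class. Add the $N_p$ cheapest level $\ell$ coins of $p$ to $Y$ one at a time, stopping early if the next coin would make some gap negative.

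Some player is alive at level $\ell+1$. If all $N_p$ coins were added, then $p$ is. Otherwise some $q$ has a gap less than $2c_q^\ell$. By (C2) this is at most $8c_q^{\ell+1}$ if $\ell<T$, and at most $\eta$ if $\ell=T$, so $q$ is alive.

No player $q$ with $h_q<h_p$ is alive at level $\ell+1$. Such a player was not alive at level $\ell$, and their gap fell by at most $N_p(1+\frac1{2\Lambda})c_q^\ell\le(N_p+1)c_q^\ell\le N_qc_q^\ell$. So the least class of an alive player never decreases.

Let $z$ be alive at level $T+1$. Then $z$ wins $Y$, and $Y$ has at most $2\Lambda T=s$ coins. Each player $p$ that we picked has $h_p\le h_z$, and hence $w_p\le2w_z$. The coins added at one level thus cost at most $\frac{2\Lambda}Mw_p\le\frac{4\Lambda}Mw_z$. Summing over the $T$ levels proves the lemma.
\end{proof}

\begin{lemma}\label{lem:fixed}
There are thresholds $u$, and a probability distribution over pairs $(z,Y)$ such that $z$ wins $Y$, in which the player $z$ is uniformly distributed, the crust of $Y$ is uniformly distributed, and each coin is used with probability at most $\frac{4s}{Mn}$.
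\end{lemma}

\begin{proof}
For a probability vector $x$ over the players, let
\[
u_q(x)=3-(3-2c_q^1)\frac{x_q}{\max_px_p}.
\]
This is continuous in $x$ and satisfies the hypothesis of Lemma~\ref{lem:fill}. If $x_q=0$ then $u_q(x)=3$, so $q$ wins nothing.

Consider triples $(x,y,\pi)$, where $y$ is a price vector and $\pi$ is a distribution over the finitely many pairs of a player and a bundle. Map such a triple to the set of all $(x',y',\pi')$ such that:
\begin{itemize}
\item $x'$ is supported on the players that are least likely under $\pi$;
\item $y'$ is supported on the coins that are most likely to be used under $\pi$;
\item $\pi'$ has a uniformly distributed crust, and is supported on pairs $(z,Y)$ such that $z$ wins $Y$ under $u(x)$ and $y(Y)\le\frac{2s}Mw_z$.
\end{itemize}
This set is convex, and it is nonempty by Lemma~\ref{lem:fill}. The map has a closed graph, because all of the conditions are weak inequalities between continuous functions. By Kakutani's theorem~\cite{Kak} there is a fixed point $(x,y,\pi)$.

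Any player $q$ with positive probability under $\pi$ has $x_q>0$, and so is among the least likely players. Hence every player has positive probability, and then every player is among the least likely. So $z$ is uniform. Since $y$ is supported on the most used coins, the largest probability that a coin is used equals
\[
\mathbb E_\pi[y(Y)]\le\frac{2s}M\,\mathbb E_\pi[w_z]=\frac{4s}{Mn}.\qedhere
\]
\end{proof}

To round this distribution we use the following bound on the strong chromatic number.

\begin{theorem}[Haxell~\cite{Hax}]\label{thm:haxell}
Suppose that the vertices of a graph of maximum degree $\Delta$ are partitioned into sets of size $b\ge3\Delta-1$. Then the graph has a proper coloring with $b$ colors in which each of these sets contains each color exactly once.
\end{theorem}

\begin{lemma}\label{lem:round}
The search in line~\ref{line:search} succeeds.
\end{lemma}

\begin{proof}
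Fix $u$ as in Lemma~\ref{lem:fixed}. The conditions on the distribution in that lemma are linear with rational coefficients, so they have a rational solution. Clearing denominators gives an integer $b$ and a multiset of $nb$ winning pairs, in which each player occurs $b$ times, each crust occurs $b/M$ times, and each coin occurs at most $4sb/M$ times. Join two members of the multiset if they share a crust or a coin. The maximum degree is at most $(1+4s^2)b/M\le b/3$.

Apply Theorem~\ref{thm:haxell} to the partition by players. Each color gives every player a bundle that they win, and these $n$ bundles are disjoint. By (C3) the $nb$ bundles have total weight at least $\frac bM\cdot\frac{\omega(R)}3$. So some color has total weight at least $\omega(R)/(3M)$.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By Lemma~\ref{lem:round}, each round multiplies $\omega(R)$ by at most $1-\frac1{3M}$. So the piece left at the end has weight at most $ne^{-(\Lambda+1)}\le\epsilon/2$. The rounds contribute envy at most $3M(\Lambda+1)\eta$, which is at most $\epsilon/2$ because $n/\epsilon\le2^\Lambda$ and $M=O(\Lambda^4)$. There are $O(\Lambda^5)$ rounds, so by Lemma~\ref{lem:mint} there are $O(n\Lambda^{55})$ cuts.
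\end{proof}

\section{The Window Algorithm}\label{sec:window}

The Window algorithm makes a sequence of attempts. Each attempt starts afresh with the whole cake, and has an integer parameter $Z$ that is at least $n$ and at least a sufficiently large constant. Set
\[
K=Z^{16},\qquad\beta=Z^{-5},\qquad\gamma=Z^{-7},\qquad\sigma=Z^{-19},\qquad\epsilon=\sigma Z^{-9},\qquad L=\lceil\log_2n\rceil .
\]
We write $x=e^{\pm a}y$ to mean $e^{-a}y\le x\le e^ay$. Subsections~\ref{sec:groups} and~\ref{sec:chains} set up the structures that an attempt uses. The remaining subsections describe and analyze the algorithm.

\subsection{Windows and Groups}\label{sec:groups}

Each player $g$ chooses $i$ uniformly from $\{1,\dots,K\}$. The \emph{window} $W_g$ is the interval from $\cut_g(\frac{i-1}K)$ to $\cut_g(\frac iK)$. Let $f_{qg}=KV_q(W_g)$, so that $f_{gg}=1$. Choose $t_1,\dots,t_n$ independently and uniformly from $[1,2]$. Player $q$ joins the \emph{group} of the window $W_g$ that maximizes $f_{qg}t_g$. This maximum is at least $1$, so $f_{qg}\ge\frac12$. Note that $g$ need not join the group of $W_g$.

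\begin{observation}\label{obs:mono}
For any monotone interval and any players $p$ and $q$, the sign of $V_p(Y)V_q(Y')-V_p(Y')V_q(Y)$ is weakly the same for all pieces $Y,Y'$ in the interval such that $Y$ lies entirely to the left of $Y'$.
\end{observation}
\begin{proof}
Integrate the quantity in Definition~\ref{def:tame} over $Y\times Y'$.
\end{proof}

\begin{lemma}\label{lem:good}
If the instance is $m$-tame and $Z\ge m$, then with probability at least $\frac12$ all of the following hold.
\begin{enumerate}[(W1)]
\item The windows are disjoint, and each lies in a monotone interval.
\item For all $q$, $g$ and pieces $Y\subseteq W_g$, we have $|V_q(Y)-f_{qg}V_g(Y)|\le\gamma V_g(Y)$.
\item If $q$ joins the group of $W_g$, then $f_{qg'}t_{g'}\le(1-\beta)f_{qg}t_g$ for all $g'\ne g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g$. Let $x_i$ be the leftmost point with $V_g(0,x_i)=i/K$, and call $I_i=(x_{i-1},x_i)$ a \emph{cell}. We count the three indices $1$, $K-1$ and $K$ as failures. For any other index $i$, and however the cuts are answered, $W_g\subseteq(x_{i-1},x_{i+1})$. So the window lies between the cells $I_{i-1}$ and $I_{i+2}$.

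We also count $i$ as a failure unless $(x_{i-2},x_{i+2})$ lies inside one of the monotone intervals of Definition~\ref{def:tame}. For at most $8m$ indices it contains an endpoint of one of them. For at most $K/(4n)$ indices it is disjoint from all of them. Summed over all $g$, the failures so far have probability at most $\frac14+O(Z^{-2})$.

Now fix $q$ as well, and let $e_i=KV_q(I_i)$. Since $\sum_ie_i\le K$, at most $2K/Z^4$ indices have $\max\{e_{i-1},e_{i+2}\}>Z^4$. By Observation~\ref{obs:mono}, the numbers $\min\{e_i,Z^4\}$ form a monotone sequence over the cells inside one monotone interval. So at most $3mZ^4/\gamma$ of the remaining indices have $|e_{i-1}-e_{i+2}|>\gamma$. Both kinds of index have probability $O(Z^{-4})$, which is $O(Z^{-2})$ when summed over all $g$ and $q$. For any other index, Observation~\ref{obs:mono} shows that $V_q(Y)$ lies between $e_{i-1}V_g(Y)$ and $e_{i+2}V_g(Y)$ for every $Y\subseteq W_g$. Taking $Y=W_g$ shows that $f_{qg}$ lies between $e_{i-1}$ and $e_{i+2}$, and (W2) follows.

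For two given players, at most $2K$ pairs of their cells intersect. Each window is covered by two consecutive cells, so their windows intersect with probability $O(1/K)$. Summed over all pairs this is $O(Z^{-2})$.

Finally fix $q,g,g'$ with $f_{qg},f_{qg'}>0$, and fix $t_{g'}$. The numbers $f_{qg}t_g$ and $f_{qg'}t_{g'}$ are within a factor $1-\beta$ of each other only if $t_g$ lies in a certain subinterval of $[1,2]$ of length at most $4\beta$. So (W3) fails with probability at most $4\beta n^3=O(Z^{-2})$.
\end{proof}

From now until Subsection~\ref{sec:total} we assume (W1), (W2) and (W3).

\subsection{Chains and the Plot}\label{sec:chains}

Fix a window $W_g$ whose group has $k\ge1$ members. Write $\nu=V_g$, and $v_p=V_p/f_{pg}$ for each member $p$. By (W2),
\begin{equation}\label{eq:near}
v_p(Y)=e^{\pm3\gamma}\nu(Y)\qquad\text{for all }Y\subseteq W_g.
\end{equation}
In particular, the members agree on which pieces of $W_g$ are \emph{null}, meaning of value zero. Player $g$ cuts $W_g$ into intervals $J_1,\dots,J_7$ of equal value, from left to right. Rename the members $1,\dots,k$ in nondecreasing order of $v_p(J_7)/v_p(J_1)$.

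\begin{observation}\label{obs:order}
If $p<q$, and $Y,Y'\subseteq J_2\cup\dots\cup J_6$ are non-null with $Y$ to the left of $Y'$, then $v_q(Y)/v_p(Y)\le v_q(Y')/v_p(Y')$.
\end{observation}
\begin{proof}
By Observation~\ref{obs:mono}, the ratio $v_q/v_p$ is nondecreasing or nonincreasing along the sequence $J_1,Y,Y',J_7$. By the choice of order, it is at least as large on $J_7$ as on $J_1$. So if it is nonincreasing then it is constant.
\end{proof}

For $i<k$ let $r_i(Y)=v_{i+1}(Y)/v_i(Y)$. Define the \emph{disagreement} $d_i=\ln\bigl(r_i(J_5)/r_i(J_3)\bigr)$. Then $0\le d_i\le12\gamma$.

A \emph{chain} for some consecutive members gives them non-null pieces $Y_i$ in $J_2\cup\dots\cup J_6$, in left-to-right order, with $v_i(Y_{i+1})=v_i(Y_i)$. Once the first piece is chosen, each further piece takes one cut. A chain \emph{with a step at $i$} gives all $k$ members a piece and differs in two ways. The pieces $Y_1,\dots,Y_i$ lie in $J_2$ while the others lie in $J_6$, and for this one index $v_i(Y_{i+1})=e^{-d_i/2}v_i(Y_i)$.

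\begin{lemma}\label{lem:chain}
A chain, with or without a step, is envy-free among the members it serves. If it has a step at $i$, and exactly one of $p$ and $q$ is at most $i$, then $v_p(Y_q)\le e^{-d_i/2}v_p(Y_p)$.
\end{lemma}
\begin{proof}
Let $p<q$. By Observation~\ref{obs:order},
\[
\frac{v_p(Y_q)}{v_p(Y_p)}\le\prod_{j=p}^{q-1}\frac{v_j(Y_{j+1})}{v_j(Y_j)}
\qquad\text{and}\qquad
\frac{v_q(Y_q)}{v_q(Y_p)}\ge\prod_{j=p}^{q-1}\frac{r_j(Y_{j+1})}{r_j(Y_j)}\cdot\frac{v_j(Y_{j+1})}{v_j(Y_j)} .
\]
Away from the step, each factor in the first product is $1$, and each factor in the second is at least $1$. At the step the first factor is $e^{-d_i/2}$. The second is at least $e^{d_i}e^{-d_i/2}$, because $Y_i$ lies to the left of $J_3$ and $Y_{i+1}$ lies to the right of $J_5$.
\end{proof}

We now choose where the steps go. Let $G_1=\{1,\dots,k\}$. While $|G_j|>1$, let $i_j$ maximize $d_i$ over the indices $i$ with $i,i+1\in G_j$. Split $G_j$ between $i_j$ and $i_j+1$. Let $G_{j+1}$ be the smaller side, breaking a tie arbitrarily, and let $H_j$ be the other side. There are at most $L$ splits.

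The group receives $L$ disjoint chains for all $k$ members, which we call \emph{layers}. Layer $j$ has a step at $i_j$ if there is a $j$th split. Otherwise it has no step and lies in $J_2$. The first piece of each layer has $\nu$-value $t_g\sigma$. By \eqref{eq:near}, every piece $Y$ of a layer has
\begin{equation}\label{eq:layer}
\nu(Y)=e^{\pm12k\gamma}t_g\sigma .
\end{equation}
So the layers have total $\nu$-value at most $4Z^2\sigma\le\frac1{7K}$, and there is room for them.

Finally, player $g$ sets aside an interval $P\subseteq J_4$ with $\nu(P)=\sigma Z^{-6}$, which we call the \emph{plot}. The plot serves as the group's money.

\subsection{The Algorithm Description}

\begin{algorithm}[H]
\caption{One attempt of the Window algorithm}
\begin{algorithmic}[1]
\State Cut the windows and form the groups
\State In each nonempty group, hand out the $L$ layers and set aside the plot
\State Use Small-Change to partition all other cake into $X_1,\dots,X_n$ with envy at most $\epsilon$
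\For{each nonempty group}
\State \label{line:pay}Permute the members' pieces $X_p$ and make payments from the plot, as in Lemma~\ref{lem:pay}
\State Let $R_1$ be the rest of the plot
\For{each split $j=1,2,\dots$}
\State \label{line:serve}Give $H_j$ a chain, cut consecutively from the left of $R_j$, whose first piece is worth
\Statex \hspace{4.5em} a $1/|G_j|$ fraction of $R_j$ to its owner
\State Let $R_{j+1}$ be the rest of $R_j$
\EndFor
\State \label{line:last}Give the rest of the plot to the one member who is in no $H_j$
\EndFor
\State If the resulting partition is envy-free, then output it and halt
\end{algorithmic}
\end{algorithm}

The final test needs no new queries. If some step cannot be carried out, for instance because two windows overlap, the attempt is abandoned. So the algorithm never outputs a partition with envy, on any instance.

\subsection{Correctness Analysis}

We show that under (W1), (W2) and (W3) the attempt succeeds. We first deal with envy inside a group, and then with envy between groups.

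\begin{lemma}\label{lem:pay}
With $O(k)$ cuts we can find a permutation $\pi$ of the members, and disjoint pieces $Y_1,\dots,Y_k\subseteq P$ of total $\nu$-value at most $\nu(P)/2$, such that giving $X_{\pi(p)}\cup Y_p$ to each member $p$ is envy-free within the group.
\end{lemma}

\begin{proof}
Player $g$ cuts the plot into $2k$ intervals $Q_1,Q_1',\dots,Q_k,Q_k'$ of equal value, from left to right. Define exchange rates by $\lambda_1=1$ and $\lambda_{i+1}=\lambda_ir_i(Q_i')$. By \eqref{eq:near} they all lie in $[\frac12,2]$. For a non-null $Y\subseteq Q_q$, the ratio of $v_{i+1}(Y)/\lambda_{i+1}$ to $v_i(Y)/\lambda_i$ is $r_i(Y)/r_i(Q_i')$. By Observation~\ref{obs:order} this is at least $1$ when $i<q$, and at most $1$ when $i\ge q$. Hence
\begin{equation}\label{eq:money}
v_p(Y)/\lambda_p\le v_q(Y)/\lambda_q\qquad\text{for all members $p,q$ and all }Y\subseteq Q_q .
\end{equation}

Let $a_{pq}=(v_p(X_q)-v_p(X_p))/\lambda_p$. Then $a_{pp}=0$, and $a_{pq}\le4\epsilon$ because $f_{pg}\ge\frac12$. Let $\pi$ maximize $\sum_pa_{p\pi(p)}$. The maximum is nonnegative, so the terms $a_{p\pi(p)}$ for any set of members sum to at least $-4k\epsilon$. Give the arc from $p$ to $q$ the length $a_{p\pi(q)}-a_{p\pi(p)}$. By the choice of $\pi$, no cycle has positive length. Let $b_p$ be the greatest length of a path from $p$, where the empty path is allowed. Then $0\le b_p\le8k\epsilon$, and
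\begin{equation}\label{eq:subsidy}
a_{p\pi(p)}+b_p\ge a_{p\pi(q)}+b_q\qquad\text{for all members }p,q.
\end{equation}

Each member $q$ cuts a piece $Y_q\subseteq Q_q$ with $v_q(Y_q)=\lambda_qb_q$. This is possible because $\lambda_qb_q\le16\sigma Z^{-8}$, while $v_q(Q_q)\ge\sigma Z^{-7}/4$. By \eqref{eq:money}, every member $p$ has $v_p(Y_q)/\lambda_p\le b_q$, with equality when $p=q$. Together with \eqref{eq:subsidy}, this is envy-freeness.
\end{proof}

\begin{lemma}\label{lem:rest}
Lines~\ref{line:serve} to~\ref{line:last} can be carried out. For each split $j$, any $p\in G_j$ values any two of the pieces that these lines give to members of $G_j$ within $\sigma d_{i_j}/8$ of each other.
\end{lemma}

\begin{proof}
Fix $j$ and $p\in G_j$, and let $d=d_{i_j}$. For a non-null $Y\subseteq J_4$, the ratio $r_i(Y)$ lies between $r_i(J_3)$ and $r_i(J_5)$. Also $d_i\le d$ whenever $i,i+1\in G_j$. So for all $q\in G_j$ and all non-null $Y,Y'\subseteq J_4$,
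\begin{equation}\label{eq:agree}
\frac{v_p(Y)}{v_p(Y')}=e^{\pm kd}\,\frac{v_q(Y)}{v_q(Y')} .
\end{equation}

For $j'\ge j$ let $A_{j'}=v_p(R_{j'})/|G_{j'}|$. The chain for $H_{j'}$ is cut by members of $G_j$. Applying \eqref{eq:agree} once for each cut shows that $p$ values each piece of this chain at $e^{\pm k^2d}A_{j'}$. Since $k^3d\le12Z^{-4}$ and $|H_{j'}|<|G_{j'}|$, the chain fits inside $R_{j'}$ with a non-null piece to spare. Subtracting it gives
\[
|A_{j'+1}-A_{j'}|\le2k^3d\,A_{j'} .
\]
The piece given in line~\ref{line:last} is worth exactly the last of the numbers $A_{j'}$ to $p$. There are fewer than $k$ splits. So $p$ values every piece given to a member of $G_j$ at $e^{\pm O(k^4d)}A_j$. As $A_j\le2\sigma Z^{-6}$, two such values differ by $O(\sigma d/Z^2)$, which is at most $\sigma d/8$.
\end{proof}

\begin{lemma}\label{lem:inside}
No player envies a member of the same group.
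\end{lemma}

\begin{proof}
Values are additive, so we may compare two members $p$ and $q$ one stage at a time. Line~\ref{line:pay} creates no envy by Lemma~\ref{lem:pay}, and the layers create none by Lemma~\ref{lem:chain}. Let $j$ be the last index such that both players are in $G_j$. If both are in $H_j$, then line~\ref{line:serve} serves them by a single chain, which creates no envy either.

Otherwise they lie on opposite sides of split $j$. By \eqref{eq:near} and \eqref{eq:layer}, player $p$ values their own piece of layer $j$ at least $\sigma/2$. By Lemma~\ref{lem:chain}, they prefer it to the piece of $q$ by at least $(1-e^{-d_{i_j}/2})\sigma/2\ge\sigma d_{i_j}/8$. By Lemma~\ref{lem:rest}, this covers any envy from lines~\ref{line:serve} to~\ref{line:last}.
\end{proof}

\begin{lemma}\label{lem:between}
No player envies a member of a different group.
\end{lemma}

\begin{proof}
The final share of a member of the group of $W_g$ consists of one of the pieces $X_q$, one piece from each layer, and part of the plot. Call the last two of these the member's \emph{extra}. By \eqref{eq:layer} and the size of the plot, every extra in this group has $V_g$-value between $(1-\frac\beta8)Lt_g\sigma$ and $(1+\frac\beta8)Lt_g\sigma$.

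Let $p$ be in the group of $W_g$, and let $F=f_{pg}t_g\ge1$. Some member of this group holds $X_p$, and by Lemma~\ref{lem:inside} player $p$ does not envy that member. So by (W2), $p$ values their own share at least
\[
V_p(X_p)+L\sigma(F-2\gamma)\left(1-\tfrac\beta8\right).
\]
By (W2) and (W3), $p$ values the share of anyone in another group at most
\[
V_p(X_p)+\epsilon+L\sigma\bigl((1-\beta)F+2\gamma\bigr)\left(1+\tfrac\beta8\right).
\]
The first quantity exceeds the second by at least $L\sigma(\frac34\beta F-4\gamma)-\epsilon$, which is positive.
\end{proof}

\subsection{Complexity Analysis}\label{sec:total}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Attempt number $a=1,2,\dots$ uses $Z=2^aZ_0n$, for a sufficiently large integer constant $Z_0$. The call to Small-Change has $\epsilon=Z^{-28}$, so it makes $O(n\log^{55}Z)$ cuts. The rest of the attempt makes $O(n\log n)$ cuts. These bounds hold whether or not the attempt succeeds.

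An attempt that is carried out assigns the whole cake. By Lemmas~\ref{lem:good}, \ref{lem:inside} and~\ref{lem:between}, each attempt with $a\ge\log_2m$ succeeds with probability at least $\frac12$, regardless of the earlier attempts. So the algorithm halts with probability $1$, and its expected number of cuts is at most
\[
\sum_{a\ge1}\min\{1,\,2m\cdot2^{-a}\}\cdot O\bigl(n(a+\log n)^{55}\bigr)=O\bigl(n\log^{56}(nm)\bigr).
\]
There are at most $n$ evaluations per cut.
\end{proof}

\section{Other Related Work}\label{sec:related}

For arbitrary value functions, envy at most $\epsilon$ can be achieved with $O(n/\epsilon)$ queries, even with connected pieces~\cite{BN}. With connected pieces and at least seven players, a polynomial dependence on $1/\epsilon$ is unavoidable~\cite{MS2}. With disconnected pieces, the consensus splitting algorithm of Alon and Graur~\cite{AG} has a logarithmic dependence on $1/\epsilon$, but uses $O(n^2\log(n/\epsilon))$ cuts and needs access to the sum of the value functions. Aziz~\cite{Aziz} adapts it to the Robertson-Webb model.

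Barman and Rathi~\cite{BR} study the case in which the whole cake is one monotone interval. Under a Lipschitz assumption they compute connected partitions that are envy-free to any desired precision. Our chains are essentially their ripple divisions.

The permutation and payments in Lemma~\ref{lem:pay} are the standard ones from fair division with subsidies~\cite{HS,BDNSV}. Computing such payments numerically and then realizing them in cake is the approach of Mackenzie and Suzuki~\cite{MS}, refined in~\cite{FH}. Using an earlier advantage to absorb later errors is the idea of irrevocable advantage~\cite{BT}, which also underlies~\cite{AM,Pso,Aziz}.

The potential in Lemma~\ref{lem:refine} is a variant of the Eisenberg-Gale objective~\cite{EG}. Asadpour, Feige and Saberi~\cite{AFS} used hypergraph matching methods of Haxell to round fractional allocations of bundles, in the same spirit as Lemma~\ref{lem:round}.

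\section{Conclusion}

The title echoes that of Arndt, Im, Moseley and Pruhs~\cite{AIMP}, who showed that proportional fairness costs $O(n)$ cuts and $O(n^2)$ evaluations. With randomization, and on $m$-tame instances with quasipolynomial $m$, envy-freeness costs only a polylogarithmic factor more. Two questions stand out.

\paragraph{Open Question 1:} Is there a randomized envy-free algorithm that uses $n\log^{O(1)}n$ expected cuts on every instance? Theorem~\ref{thm:approx} holds for all instances, so the remaining obstacle is exactness. Our approach fails when the ratios of the value functions keep oscillating at very many different scales, since then no window of usable size is monotone.

\paragraph{Open Question 2:} For piecewise constant value functions with polynomially many pieces, do $O(n)$ expected cuts suffice? Can a near-linear number of cuts be combined with polynomial running time?

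\end{document}
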